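# The Price of Not Overthinking – Turnpikes and Prediction Reversals in Early-Exit ResNets

Claude

*Autonomous unpublished manuscript*

## Abstract

An early-exit network makes a prediction after every block, and a later prediction may overturn an earlier, correct one. Püttschneider et al. (2026) proved that joint training of all exits produces a loss turnpike, which bounds the number of poor exits. We ask whether this guarantee can be improved so that it also limits how often each sample changes its prediction. It cannot, whatever the training method. We determine the worst-case training objective of fixed-width ReLU ResNets that reverse the prediction on each of $D$ samples at most $r$ times. If the loss can decay like $\rho^k$ with the depth $k$, the answer for $r\ge1$ is $(1+o(1))\ln^{(r+1)}D/\ln(1/\rho)$, where $\ln^{(i)}$ is the $i$-fold logarithm. If the losses are only summable, it is $D^{1/(2r+2)+o(1)}$. A bounded objective therefore needs an unbounded number of reversals, namely $\log^*D-O(1)$ and $\Theta(\ln D)$, respectively. We also construct datasets on which every nearly optimal network reverses its prediction on almost all samples, as often as we prescribe.

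## 1 Introduction

Deep networks *overthink*: a sample that is classified correctly at an intermediate layer may be misclassified later (Kaya et al., 2019). The effect is common. Jazbec et al. (2023) observe it for about 30% of the CIFAR-100 test samples in a standard early-exit network. They argue that an anytime classifier should improve with depth on every single input.

Püttschneider et al. (2026) analyze early exits through optimal control. They assume that some network has exponentially decaying exit losses. They deduce that the joint training objective is bounded, and hence that only boundedly many exits exceed any given loss level. This *loss turnpike* is their basis for explaining and avoiding overthinking. However, it controls averages over the data, and it allows a single sample to change its prediction of order $D$ times. One might hope that a better analysis, a regularizer, or a different training scheme would keep the turnpike and remove the reversals.

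In this work, we show that the turnpike itself forces reversals. The following table gives the worst-case order of the best objective under a reversal budget. Without a budget, the objective is $O(1)$ in both columns.

| Requirement on every sample | Exponential decay | Summable losses |
|---|---|---|
| never wrong, may abstain | $\ln D$ | $D^{1/2+o(1)}$ |
| once correct, never wrong again | $\ln\ln D$ | $D^{1/4+o(1)}$ |
| at most $r$ reversals | $\ln^{(r+1)}D$ | $D^{1/(2r+2)+o(1)}$ |

Our contributions are:

- The trade-off between reversals and objective under exponential decay, with its exact leading constant for every $r\ge1$.
- A proof that every network with bounded objective makes $\log^*D-O(1)$ *confident* reversals on a suitable dataset.
- The exact exponent of the trade-off for summable losses.
- Datasets on which near-optimality forces many reversals on almost every sample.

All lower bounds use scalar inputs and two classes, and place no restriction on the size of the weights.

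## 2 Preliminaries

We first fix the architecture and then recall the turnpike bound.

### 2.1 Early-Exit ResNets

A dataset $\mathbb D$ is a finite set of samples $(x,y)$ with $y\in\{\pm1\}$, and $\mathbb P$ is the uniform distribution on it. We use the fully connected architecture for which Püttschneider et al. verify their assumption. A *network* of width $d$ and depth $N$ computes

$$x_0=Ex,\qquad x_{k+1}=x_k+W_k\,\sigma(A_kx_k+b_k),\qquad u_k=\sum_{i\le k}\theta_{k,i}^\top x_i ,$$

where $x_k\in\mathbb R^d$, $A_k,W_k\in\mathbb R^{d\times d}$, and $\sigma$ is the ReLU. The scalar $u_k$ is the difference of the two logits at exit $k$. Its sign is the prediction, and $u_k=0$ is an abstention. The entropy and max-probability exit criteria are both thresholds on $|u_k|$.

The network is *ordinary* if $\theta_{k,i}=0$ for $i<k$, which is the case that Püttschneider et al. consider. The more general heads can repeat or average earlier logits, so allowing them strengthens our lower bounds.

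We measure cross-entropy in bits, $\ell(t)=\log_2(1+e^{-t})$, so that $\ell(0)=1$. Let $\mathcal L_k$ be the mean of $\ell(yu_k)$ over $\mathbb D$. For $\gamma\in(0,1]$, the joint training objective and its unweighted version are

$$J_N=\gamma\sum_{k<N}\mathcal L_k+\mathcal L_N,\qquad S=\sum_{k\le N}\mathcal L_k .$$

Since $\gamma S\le J_N\le S$, we mostly work with $S$. A network is *$\delta$-suboptimal* if $J_N\le\inf J_N+\delta$.

### 2.2 Turnpikes and Reversals

Suppose that some ordinary network of infinite depth has $\mathcal L_k\le\beta\rho^k$ for all $k$. Theorem 3.2 of Püttschneider et al. then states that every $\delta$-suboptimal network satisfies

$$J_N\le\bar J=\frac{\gamma\beta}{1-\rho}+\beta+\delta,\qquad \#\{k:\mathcal L_k>\varepsilon\}\le\frac{\bar J}{\gamma\varepsilon}.\tag{1}$$

Their argument needs only that the losses are summable, so we study two classes of data. Fix $d\ge3$, $\beta\ge1$, $\rho\in(0,1)$ and $V\ge2$. Among the datasets with at most $D$ samples:

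- $\mathcal E(D)$ consists of those for which some ordinary infinite-depth network of width $d$ has $\mathcal L_k\le\beta\rho^k$ for all $k$.
- $\mathcal B(D)$ consists of those for which some such network has $\sum_k\mathcal L_k\le V$.

On either class, the turnpike bound is independent of $D$. Networks have width $d$ unless stated otherwise. The constants $c,C,C_1,\dots>0$ depend only on $d,\beta,\rho,V$, and $c,C$ may change from line to line. We write $\alpha=\ln(1/\rho)$ and $\log^*D=\min\{i:\ln^{(i)}D\le1\}$.

**Definition 2.1 (Reversals).** The number $R$ of reversals of a sample $(x,y)$ is the number of sign changes in $u_0(x),\dots,u_N(x),y$ after zeros are deleted. The price of the budget $r$ is

$$S_r(\mathbb D)=\sup_N\ \inf\{S:\text{the network has depth }N\text{ and }R\le r\text{ on every sample}\}.$$

Thus $R=0$ means that the sample is never misclassified. The condition $R\le1$ means that no correct prediction is followed by a wrong one. Every reversal involves a wrong exit, and each wrong exit is involved in at most two. Hence

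$$\mathbb E R\le2S,\qquad \max R\le2DS.\tag{2}$$

This is the control on reversals that follows directly from (1).

## 3 Turnpikes Force Overthinking

We treat exponential decay in Section 3.1, summable losses in Section 3.2, and typical samples in Section 3.3.

### 3.1 How Many Reversals Does the Turnpike Need?

**Theorem 3.1 (Iterated-logarithm law).** For all $r\ge1$ and $D$ with $\Lambda=\ln^{(r+1)}D\ge2$,

$$\Big|\sup_{\mathbb D\in\mathcal E(D)}S_r(\mathbb D)-\frac{\Lambda}{\ln(1/\rho)}\Big|\le C\ln\Lambda .$$

For $r=0$, the supremum is $\Theta(\ln D)$. The lower bounds hold on labelled uniform grids in $[0,1]$.

*Proof sketch.* The labels follow a rule with rare exceptions, the exceptions have rarer exceptions, and so on. Each level of exceptions is spread so finely that only much deeper exits can resolve it. While the network waits for that depth, it must predict the current level correctly or accumulate a large loss. The samples of the last level inherit all of these alternating predictions. For the upper bound, we update the prediction at $r+1$ exits whose depths form a tower of exponentials. The full proof is in Appendix B.2. ∎

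The same construction limits every turnpike guarantee that is uniform in the dataset size.

**Corollary 3.2 (Unavoidable reversals).**

1. Fix $\bar S$ and $\tau\ge0$. For all large $D$, there is a dataset in $\mathcal E(D)$ with the following property. Every network with $N\ge\ln D$ and $S\le\bar S$ has a sample on which the logit alternates between $(\tau,\infty)$ and $(-\infty,-\tau)$ at least $\log^*D-O(1)$ times. The implied constant depends on $\bar S,\tau,d,\rho$.
2. Conversely, for large $D$ and $r=\log^*D$, every dataset in $\mathcal E(D)$ has $S_r\le C$.
3. Fix any function $\kappa:(0,\infty)\to[0,\infty)$ and any $m\ge1$. Some dataset in $\bigcup_D\mathcal E(D)$ has the following property. Every sufficiently deep network with $\#\{k:\mathcal L_k>\varepsilon\}\le\kappa(\varepsilon)$ for all $\varepsilon$ has a sample with $R\ge m$.

By (1), part 1 applies to every $\delta$-suboptimal network. So no confidence threshold independent of $D$ makes all confident exits correct, even for the best such network.

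Part 3 shows that weakening the rate $1/\varepsilon$ does not help. If the probability of the true class never decreases with depth, then $R\le1$. This *conditional monotonicity* of Jazbec et al. (2023) is therefore incompatible with any turnpike bound that is uniform in $D$.

### 3.2 What If the Losses Are Only Summable?

Without exponential decay, the price becomes polynomial.

**Theorem 3.3 (Polynomial law).** For every $r\ge0$ there is $c_r>0$ such that, for all large $D$,

$$c_r\,\frac{D^{1/(2r+2)}}{(\ln D)^{3/2}}\ \le\ \sup_{\mathbb D\in\mathcal B(D)}S_r(\mathbb D)\ \le\ C\,D^{1/(2r+2)} .$$

The upper bound holds for all $r\ge0$ and $D\ge2$, so $\lceil\ln D\rceil$ reversals suffice for a bounded objective. Conversely, for fixed $\bar S$, some dataset in $\mathcal B(D)$ forces $\max R=\Omega(\ln D)$ in every network with $N\ge\sqrt D$ and $S\le\bar S$.

*Proof sketch.* We place the exceptions of level $j$ in $M^j$ tiny intervals in general position. A dimension count shows that resolving them takes depth of order $M^j$. Giving them mass of order roughly $M^{-j}$ keeps the objective bounded, while skipping a level costs roughly $M$. With $r+1$ levels of exceptions, this takes about $M^{2r+2}$ samples. Geometrically spaced updates give the upper bound. See Appendix C. ∎

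### 3.3 Do Typical Samples Overthink?

By (2), samples with many reversals must be rare as long as the objective stays bounded. On harder datasets, near-optimality makes them the majority.

**Theorem 3.4 (Overthinking on almost all samples).** For all $n\ge1$ and $\varepsilon\in(0,1)$, there is $c_0=c_0(n,\varepsilon,d)>0$ with the following property. For all $\gamma\in(0,1]$ and $\delta\ge0$, there is a labelled uniform grid in $[0,1]$ on which every sufficiently deep network with

$$J_N\le(1+c_0)\inf J_N+\delta$$

has $R\ge n$ on at least a fraction $1-\varepsilon$ of the samples. An ordinary network of finite depth classifies this grid perfectly.

The last statement implies that the grid satisfies the exponential decay assumption for a suitable $\beta$.

*Proof sketch.* We now let almost every sample be an exception at each level. The majority label among the unresolved samples still alternates from level to level. When each level lasts for many blocks, a nearly optimal network has to follow that majority. See Appendix B.3. ∎

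## 4 Related Work

**Overthinking and monotonicity.** Kaya et al. (2019) call overthinking *destructive* when a correct internal prediction ends as a wrong final one. The closest work to ours is that of Jazbec et al. (2023), who compare all pairs of exits and encourage monotonicity through a product of experts. They report that the version with an exact guarantee often loses accuracy. Zhou et al. (2026) count answer flips in language models. We know of no earlier lower bound on the number of reversals that an accurate early-exit network must make.

**Turnpikes in deep learning.** Faulwasser et al. (2021) derive depth bounds from turnpike properties, and Püttschneider et al. (2026) connect turnpikes to early exits. Our results are consistent with their theorems and identify a strengthening that is impossible.

**Origins of the techniques.** Forcing mind changes by nested alternatives is a classical idea in inductive inference (Putnam, 1965; Case and Smith, 1983; Kelly and Mayo-Wilson, 2010). There the learner lacks data, whereas our networks see the whole input and lack depth. Iterated logarithms arise from a similar recursion in trade-offs between rounds and communication (Sağlam and Tardos, 2013; Brody et al., 2016). Geometric update schedules go back to Russell and Zilberstein (1991). The folding map and the count of affine pieces are due to Montúfar et al. (2014) and Telgarsky (2016). Lemma C.1 adapts the dimension argument of Sontag (1997); see also Siegel (2023).

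## 5 Conclusion

We have determined how much of the turnpike guarantee must be given up to limit overthinking. Under exponential decay, each additional reversal replaces the price by its logarithm, but no finite budget makes it bounded. It remains open to find the logarithmic factor in Theorem 3.3 and the largest possible $c_0$ in Theorem 3.4.

## References

- J. Brody, A. Chakrabarti, R. Kondapally, D. Woodruff, G. Yaroslavtsev. Certifying equality with limited interaction. *Algorithmica*, 2016.
- J. Case, C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 1983.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- T. Faulwasser, A.-J. Hempel, S. Streif. On the turnpike to design of deep neural nets: explicit depth bounds. arXiv:2101.03000, 2021.
- M. Jazbec, J. U. Allingham, D. Zhang, E. Nalisnick. Towards anytime classification in early-exit architectures by enforcing conditional monotonicity. *NeurIPS*, 2023.
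- Y. Kaya, S. Hong, T. Dumitraş. Shallow-deep networks: understanding and mitigating network overthinking. *ICML*, 2019.
- K. Kelly, C. Mayo-Wilson. Causal conclusions that flip repeatedly and their justification. *UAI*, 2010.
- G. Montúfar, R. Pascanu, K. Cho, Y. Bengio. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.
- H. Putnam. Trial and error predicates and the solution to a problem of Mostowski. *Journal of Symbolic Logic*, 1965.
- J. Püttschneider, S. Heilig, A. Fischer, T. Faulwasser. Towards an optimal control foundation of early exits – turnpikes and ResNets. arXiv:2611.05120, 2026.
- S. Russell, S. Zilberstein. Composing real-time systems. *IJCAI*, 1991.
- M. Sağlam, G. Tardos. On the communication complexity of sparse set disjointness and exists-equal problems. *FOCS*, 2013.
- J. W. Siegel. Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data. arXiv:2302.00834, 2023.
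- E. Sontag. Shattering all sets of $k$ points in "general position" requires $(k-1)/2$ parameters. *Neural Computation*, 1997.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- S. Zhou, R. Ling, J. Chen, X. Wang, T. Fan, H. Wang. When more thinking hurts: overthinking in LLM test-time compute scaling. arXiv:2604.10739, 2026.

## Overview of Appendix

- Appendix A: General tools for limiting and forcing reversals
- Appendix B: Grid datasets and the proofs of Theorem 3.1, Corollary 3.2 and Theorem 3.4
- Appendix C: Proof of Theorem 3.3
- Appendix D: Scope and limitations

## A Limiting and Forcing Reversals

We use two facts repeatedly. First, an exit with $\mathcal L_k<1/D$ classifies every sample correctly. Second, after such an exit, identity blocks and rescaled heads make all later losses as small as we like.

**Lemma A.1 (Holding predictions).** Let $k_1\le\dots\le k_{r+1}$ be exits of an ordinary network, and suppose that the last one classifies all samples correctly. Then

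$$S_r(\mathbb D)\le k_1+\sum_{i=1}^r k_{i+1}\mathcal L_{k_i}+1 .$$

An ordinary network of width $d+2$ meets the same budget with $S$ larger by at most one.

*Proof.* Output $0$ before exit $k_1$, and output $u_{k_i}$ at the exits $k_i\le k<k_{i+1}$. From exit $k_{r+1}$ on, output positive multiples of $u_{k_{r+1}}$ whose losses sum to at most one. At any depth, each sample receives at most $r$ predictions followed by its label, so $R\le r$.

For an ordinary network, keep the held logit in a spare coordinate $v$. Two extra neurons overwrite it by adding $\sigma(u_{k_i}-v)-\sigma(v-u_{k_i})$. This delays the outputs by one exit. ∎

A dataset on the real line is *layered* if it has the following structure.

- Each sample has a level $\lambda\in\{0,\dots,m\}$ and the label $(-1)^\lambda$, and all levels occur.
- For each $j<m$, there is a family $\mathcal C_j$ of disjoint open intervals whose samples are exactly those with $\lambda\ge j$.
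- For each level $i$, all intervals of $\mathcal C_j$ contain the same number of samples of level $i$.

We write $p_j=\mathbb P(\lambda\ge j)$ and $\pi_j=\mathbb P(\lambda=j)$.

**Lemma A.2 (Inherited predictions).** Consider a layered dataset, a network, exits $k_0<\dots<k_{m-1}$, and $\tau\ge0$. Put $F_j=\{x\in\mathbb R:(-1)^ju_{k_j}(x)\le\tau\}$. Let $\eta_j$ be the fraction of intervals in $\mathcal C_j$ that meet both $F_j$ and its complement. Then some sample of level $m$ lies in exactly $f$ of the sets $F_j$, where

$$f\le\sum_{j<m}\Big(\eta_j+\frac{\mathcal L_{k_j}}{\pi_j\,\ell(\tau)}\Big).$$

This sample has $R\ge m-2f$.

*Proof.* Conditioning on $\lambda=j$ or on $\lambda=m$ gives the same uniform distribution over the intervals of $\mathcal C_j$. Hence

$$\mathbb P(F_j\mid\lambda=m)\le\mathbb P(F_j\mid\lambda=j)+\eta_j .$$

A sample of level $j$ in $F_j$ has loss at least $\ell(\tau)$ at exit $k_j$, so $\mathbb P(F_j\mid\lambda=j)\le\mathcal L_{k_j}/(\pi_j\ell(\tau))$. Summing over $j$ bounds the mean of $f$ over level $m$, and some sample is at most the mean.

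The sign sequence of this sample, including its label, contains $(-1)^0,\dots,(-1)^m$ with $f$ terms deleted as a subsequence. Each deletion removes at most two sign changes. ∎

Usually $k_j$ will be the exit of least loss in a window $I_j$, where $I_0,\dots,I_{m-1}$ are disjoint and in increasing order. If $\pi_j|I_j|\ge\Delta$ for all $j$, then $\mathcal L_{k_j}/\pi_j\le\Delta^{-1}\sum_{k\in I_j}\mathcal L_k$. In that case,

$$f\le\sum_{j<m}\eta_j+\frac{S}{\Delta\,\ell(\tau)} .\tag{3}$$

We also need good predictors for layered data. For $j<m$, let

$$\mu_j=\mathbb P\big(y=(-1)^j\mid\lambda\ge j\big)\in(0,1),\qquad H_j=p_jH(\mu_j),$$

where $H$ is the binary entropy in bits. For a large number $\Omega$, put $o_j=(-1)^j\ln\frac{\mu_j}{1-\mu_j}$ for $j<m$, and $o_m=(-1)^m\Omega$. Define

$$v_j=\begin{cases}(-1)^\lambda\Omega,&\lambda<j,\\ o_j,&\lambda\ge j.\end{cases}$$

For $j<m$, the logit $v_j$ has mean loss at most $H_j+\ell(\Omega)$. The logit $v_m$ classifies all samples correctly. Since $1-\mu_j\le p_{j+1}/p_j$, we have

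$$H_j\le p_jH(p_{j+1}/p_j)\qquad\text{whenever }p_{j+1}\le p_j/2.\tag{4}$$

We will use the standard bounds $H(h)\le2\sqrt h$ and $H(h)\le h\log_2(e/h)$.

## B Reversals on Uniform Grids

### B.1 Construction

Let $q=d+1$ and $\varphi_t(x)=\operatorname{dist}(q^tx,2\mathbb Z)$. A *$t$-cell* is an interval $(iq^{-t},(i+1)q^{-t})\subset[0,1]$ with $i$ an integer. The map $\varphi_t$ sends each $t$-cell affinely onto $(0,1)$.

Choose integers $0=t_0<t_1<\dots<t_{m+1}$ and numbers $h_1,\dots,h_m\in(0,1)$ such that

$$h_j\,q^{t_{j+1}-t_j}\in\mathbb Z.\tag{5}$$

The samples are the midpoints of the $q^{t_{m+1}}$ cells with index $t_{m+1}$. A sample passes test $j$ if $\varphi_{t_j}(x)<h_j$. Its level $\lambda$ is the largest $j$ such that it passes tests $1,\dots,j$, and its label is $(-1)^\lambda$.

By (5), test $j$ is constant on each $t_{j+1}$-cell, and no sample has $\varphi_{t_j}(x)=h_j$. In each $t_j$-cell, exactly a fraction $h_j$ of the samples passes test $j$. The dataset is therefore layered with $p_j=h_1\cdots h_j$. The family $\mathcal C_j$ consists of the $p_jq^{t_{j+1}}$ cells with index $t_{j+1}$ that pass tests $1,\dots,j$.

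**Lemma B.1 (Limited resolution).** Let $g:\mathbb R\to[0,B]$ be monotone. For every network with scalar input, $g\circ u_k$ has total variation at most $Bq^k$. In particular, on a grid dataset, Lemma A.2 applies with

$$\eta_j\le q^{k_j-t_{j+1}}/p_j .\tag{6}$$

*Proof.* On an interval where $x_0,\dots,x_k$ are affine, each of the next $d$ neurons adds at most one breakpoint. By induction, $u_k$ is continuous with at most $q^k$ affine pieces. The function $g\circ u_k$ is monotone on each closed piece, which gives the variation bound.

For (6), choose $g$ so that $g\circ u_{k_j}$ is the indicator of $F_j$. Each interval on which this indicator is nonconstant contributes at least one to its variation. ∎

**Lemma B.2 (Reference network).** On a grid dataset, some ordinary network outputs $0$ at exit $0$ and $v_m$ at exit $t_m+m+1$. For each $j<m$, it outputs $v_j$ at the exits $t_j+j+1\le k\le t_{j+1}+j+1$.

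*Proof.* Use three coordinates $(z,a,v)$, initially $(x,0,0)$, and let every head read $v$. The first block uses the constant neuron $\sigma(1)$ to set $a=1$ and $v=o_0$. We maintain the following invariant at exit $t_j+j+1$:

$$z=q^{-t_j}\varphi_{t_j}(x),\qquad a=\mathbf 1[\lambda\ge j],\qquad v=v_j .$$

It holds for $j=0$. To pass from $j-1$ to $j$, first apply the blocks

$$z\mapsto z+2\sum_{i=1}^d(-1)^i\sigma(z-iq^{-t-1}),\qquad t=t_{j-1},\dots,t_j-1 .$$

On $[0,q^{-t}]$, this map equals $\operatorname{dist}(z,2q^{-t-1}\mathbb Z)$. It therefore sends $q^{-t}\varphi_t(x)$ to $q^{-t-1}\varphi_{t+1}(x)$.

Next put $s=\Gamma(h_j-q^{t_j}z+a-1)$. For large $\Gamma$, we have $s>0$ on the samples with $\lambda\ge j$, and $s\le-1$ on all others. Hence $a'=\sigma(s+1)-\sigma(s)$ equals $\mathbf 1[\lambda\ge j]$. The required increments of $a$ and $v$ are $a'-a$ and

$$v_j-v_{j-1}=(a-a')\big((-1)^{j-1}\Omega-o_{j-1}\big)+a'(o_j-o_{j-1}).$$

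Both are linear in $\sigma(s+1)$, $\sigma(s)$ and $\sigma(a)=a$. Since $d\ge3$, one block computes them. ∎

### B.2 Proofs of Theorem 3.1 and Corollary 3.2

**Upper bound.** Let $r\ge0$ and $\Lambda_i=\ln^{(i)}D$, with $\Lambda_0=D$ and $\Lambda_{r+1}=\Lambda\ge2$. Take a network with $\mathcal L_k\le\beta\rho^k$, and set

$$K_i=\big\lceil(\Lambda_i+\ln\Lambda_i+\ln\beta)/\alpha\big\rceil,\qquad1\le i\le r+1 .$$

Then $K_i\le C\Lambda_i$ and $\mathcal L_{K_i}\le1/(\Lambda_{i-1}\Lambda_i)$. In particular, $\mathcal L_{K_1}<1/D$. Lemma A.1, applied to $K_{r+1}\le\dots\le K_1$, gives

$$S_r\le K_{r+1}+\sum_{i=2}^{r+1}\frac{C}{\Lambda_i}+1\le\frac\Lambda\alpha+C\ln\Lambda .$$

The sum is bounded uniformly in $r$ because $\Lambda_{i-1}=e^{\Lambda_i}\ge2\Lambda_i$.

For the largest admissible $r$, we have $r\le\log^*D$ and $\Lambda<e^2$. Since $S_r$ is nonincreasing in $r$, this proves part 2 of the corollary.

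**Choice of the grid.** Fix integers $M\ge2$ and $m\ge1$. Start from $t_0=0$ and $p_0=1$. For $j=0,\dots,m-1$, define

$$n_j=M/p_j,\qquad t_{j+1}=t_j+n_j+\big\lceil\log_q(2^{j+1}n_j)\big\rceil,\qquad h_{j+1}=q^{-s_{j+1}},$$

where $s_{j+1}$ is the least positive integer with

$$H(q^{-s_{j+1}})\le\tfrac12\rho^{\,t_{j+1}+j+1}.\tag{7}$$

Finally, let $t_{m+1}=t_m+s_m$. For $1\le j<m$, we have $t_{j+1}-t_j\ge n_j\ge q^{s_j}\ge s_j$. Thus (5) holds for all $j$.

By (4) and (7), $H_j\le\rho^k/2$ at every exit $k$ where the network of Lemma B.2 outputs $v_j$. Take $\Omega$ large and rescale the heads from exit $t_m+m+1$ on. This gives $\mathcal L_k\le\rho^k$ for all $k$, so the grid satisfies the decay assumption.

**Forced reversals.** Take any network with $N\ge t_m$, and use the windows $I_j=\{t_j,\dots,t_j+n_j-1\}$. By (6),

$$\eta_j\le\frac1{2^{j+1}n_jp_j}.\tag{8}$$

Hence $\sum_j\eta_j<1/M$. Moreover, $h_{j+1}\le H(h_{j+1})\le\rho^M$, so

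$$\pi_j|I_j|=M(1-h_{j+1})\ge M(1-\rho^M).$$

As $f$ is an integer, (3) shows that

$$S<(M-1)(1-\rho^M)\,\ell(\tau)\quad\Longrightarrow\quad f=0 .\tag{9}$$

If $f=0$, some sample has $R\ge m$. Taking $\tau=0$ and $m=r+1$, we obtain $S_r\ge(M-1)(1-\rho^M)\ge M-C$.

**Size of the grid.** For $1\le j\le m$, put $\xi=\rho^{t_j+j}/2$. If $s_j>1$, minimality gives $H(qh_j)>\xi$. The bound $H(h)\le2\sqrt h$ then yields $qh_j>\xi^2/4$. The bound $H(h)\le h\log_2(e/h)$ improves this to $qh_j>\xi/\log_2(4e/\xi^2)$. Since $j\le t_j$, we get

$$1/h_j\le C\,t_j\,\rho^{-(t_j+j)},\tag{10}$$

and this also holds if $s_j=1$.

We have $M\le t_j$ and $1/p_{j-1}=q^{s_1+\dots+s_{j-1}}\le q^{t_j}$. Thus (10) gives $n_j\le e^{Ct_j}$, and hence $t_{j+1}\le e^{Ct_j}$, for $1\le j<m$. It also gives $\ln|\mathbb D|=(t_m+s_m)\ln q\le Ct_m$. For a sufficiently large constant $C_1$, it follows that

$$C_1t_{j+1}\le\exp(C_1t_j)\quad(1\le j<m),\qquad|\mathbb D|\le\exp(C_1t_m).$$

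Now $t_1\le M+C\ln M$. For $m=1$, we obtain $|\mathbb D|\le e^{CM}$, which proves the case $r=0$.

For $m\ge2$, (10) gives $n_1\le CMt_1\rho^{-t_1}$, so $\ln t_2\le\alpha M+C\ln M$. Iterating the inequalities above yields, uniformly in $m$,

$$|\mathbb D|\le\exp^{(m)}(\alpha M+C_2\ln M),\tag{11}$$

where $\exp^{(m)}$ is the $m$-fold exponential.

Choose $M=\lfloor(\Lambda-2C_2\ln\Lambda)/\alpha\rfloor$. For large $\Lambda$, (11) with $m=r+1$ gives $|\mathbb D|\le D$, and we have shown that $S_r\ge M-C\ge\Lambda/\alpha-C\ln\Lambda$. For bounded $\Lambda\ge2$, the same lower bound holds trivially after enlarging $C$. This proves Theorem 3.1.

**Part 1 of the corollary.** Fix $M$ with $(M-1)(1-\rho^M)\ell(\tau)>\bar S$. By (11), we can take $m=\log^*D-O(1)$. Since $t_m\le\log_qD\le\ln D$, (9) applies. It gives a sample with $(-1)^ju_{k_j}>\tau$ for all $j<m$, which is $m-1$ confident alternations.

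**Part 3 of the corollary.** Repeat the choice of the grid with

$$n_j=\max\big\{2/p_j,\ \lfloor\kappa(2^{-j-3}p_j)\rfloor+1\big\}.$$

Condition (5), the decay assumption and (8) hold as before, and (8) gives $\eta_j\le2^{-j-2}$. The turnpike bound provides an exit $k_j\in I_j$ with $\mathcal L_{k_j}\le2^{-j-3}p_j\le2^{-j-2}\pi_j$. Lemma A.2 with $\tau=0$ gives $f\le\sum_{j<m}2^{-j-1}<1$. Hence some sample has $R\ge m$. ∎

### B.3 Proof of Theorem 3.4

Choose $h=q^{-s}\le\varepsilon/(2n)$ with $s$ a positive integer. Use the grid with $h_j=1-h$ and $t_j=jG$, where the integer $G\ge s$ is chosen last. Lemma B.2 gives perfect classification at finite depth.

With $\mu_m=1$, we have $\mu_j=1-(1-h)\mu_{j+1}$. This recursion is a contraction with fixed point $1/(2-h)>1/2$. We may therefore fix $m>n$ such that $\mu_0,\dots,\mu_n>1/2$. Put

$$\psi=\min_{j\le n}\big(1-H(\mu_j)\big)>0,\qquad B=\max_{j<m}\frac1{\min\{\mu_j,1-\mu_j\}},\qquad c_0=\frac{\psi\varepsilon}{8m}.$$

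None of these numbers depends on $G$, $\gamma$ or $\delta$.

**A lower bound for one exit.** Let $\ell_B=\min\{\ell,B\}$ and

$$\Phi_j(t)=\mu_j\ell_B(t)+(1-\mu_j)\ell_B(-t).$$

If either truncation is active, then $\Phi_j(t)\ge1$ by the choice of $B$. Without truncation, the expression is convex, equals one at $t=0$, and has its minimum $H(\mu_j)$ at $\ln\frac{\mu_j}{1-\mu_j}$. Consequently, $\Phi_j\ge H(\mu_j)$ everywhere, and $\Phi_j(t)\ge1$ if $j\le n$ and $t\le0$.

Fix $j<m$ and $t_j\le k<t_{j+1}$, and write $u=(-1)^ju_k$. Define $e_{j,k}=\mathbb P(\lambda\ge j,\ u\le0)$ for $j\le n$, and $e_{j,k}=0$ otherwise. In each cell of $\mathcal C_j$, select a sample $x^*$, with $u(x^*)\le0$ if there is one. The mean loss in that cell is at least

$$\Phi_j(u(x^*))-\mu_j\operatorname{osc}\ell_B(u)-(1-\mu_j)\operatorname{osc}\ell_B(-u),$$

where $\operatorname{osc}$ denotes the supremum minus the infimum on the cell. Each cell has mass $q^{-t_{j+1}}$. Summing over the cells and using Lemma B.1, we obtain

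$$\mathcal L_k\ge H_j+\psi\,e_{j,k}-Bq^{k-t_{j+1}} .$$

**Comparison with the reference network.** Let $N\ge t_m+m+1$. Let $e_j$ be the minimum of $e_{j,k}$ over $t_j\le k<t_{j+1}$, attained at $k_j$. Summing the last inequality over $k<t_m$ gives

$$J_N/\gamma\ge G\sum_{j<m}H_j+\psi G\sum_{j\le n}e_j-mB .$$

Lemma B.2 with $\Omega\to\infty$ gives

$$\inf J_N/\gamma\le1+(G+1)\sum_{j<m}H_j\le3Gm .$$

Hence $J_N\le(1+c_0)\inf J_N+\delta$ implies

$$\psi G\sum_{j\le n}e_j\le mB+m+1+\delta/\gamma+3c_0Gm .$$

The last term equals $\frac38\psi\varepsilon G$. For large $G$, it follows that $\sum_{j\le n}e_j\le\varepsilon/2$.

Finally, $\mathbb P(\lambda\ge n)=(1-h)^n\ge1-\varepsilon/2$. Thus at least a fraction $1-\varepsilon$ of the samples has $(-1)^ju_{k_j}>0$ for all $j=0,\dots,n$. Each of these samples has $R\ge n$. ∎

## C Reversals under Summable Losses

### C.1 Upper Bound in Theorem 3.3

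Take an ordinary network with $\sum_k\mathcal L_k\le V$, and let $M=\lceil D^{1/(2r+2)}\rceil\ge2$. For $1\le i\le r+1$, let $k_i$ be the first exit of least loss among $0,\dots,M^i-1$. Then $k_1\le\dots\le k_{r+1}$ and $\mathcal L_{k_i}\le V/M^i$. Comparing $\mathcal L_{k_i}$ with the losses at $M^{i-1}\le k<M^i$ also gives

$$\sum_iM^i\mathcal L_{k_i}\le2V .$$

At exit $k_{r+1}$, at most $DV/M^{r+1}\le VM^{r+1}$ samples have $yu\le0$. Samples with the same state at this exit have the same label, because a later exit classifies everything correctly. We may assume that the head of this exit is nonzero. Otherwise all samples have been counted, and we replace it by any nonzero head.

Discard the later blocks and repair these samples one state at a time. Choose a linear form that separates the distinct states. A hat function of this form needs three neurons, so one block can move one state to any point while fixing the others. Move each offending state to an unoccupied point on the correct side of the head.

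This produces a perfect exit at some depth $K\le(1+V)M^{r+1}$. Lemma A.1, applied to $k_1,\dots,k_r,K$, gives

$$S_r\le(1+V)M\Big(1+\sum_{i\le r}M^i\mathcal L_{k_i}\Big)+1\le CM\le2C\,D^{1/(2r+2)}.\qquad∎$$

### C.2 Lower Bounds in Theorem 3.3

For scalar inputs, $u_k$ depends on at most $\nu_k=3d^2(k+1)$ parameters.

**Lemma C.1 (Intervals in general position).** Finitely many disjoint, bounded, nonempty open intervals can be shrunk to nonempty open subintervals with the following property. For every network and every $k$, the function $\operatorname{sign}u_k$ is nonconstant on at most $\nu_k$ of the subintervals.

*Proof.* We use the following standard facts about semialgebraic sets (van den Dries, 1998, Chapters 2–4).

- Sets that are first-order definable over the real field are semialgebraic.
- Projection and closure do not increase dimension.
- A set with finite fibres over $\mathbb R^\nu$ has dimension at most $\nu$.
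- A subset of $\mathbb R^{\nu+1}$ of dimension at most $\nu$ has Lebesgue measure zero.

Only the finitely many $k$ for which $\nu=\nu_k$ is less than the number of intervals matter. For parameters $\mathbf w$, let $Z(\mathbf w)$ be the set of points where $\operatorname{sign}u_k$ is not locally constant. It is finite, since $u_k$ has finitely many affine pieces. The set

$$\{(\mathbf w,z_0,\dots,z_\nu):z_0,\dots,z_\nu\in Z(\mathbf w)\}$$

is semialgebraic with finite fibres over $\mathbf w$. The closure $X_k$ of its projection to $\mathbb R^{\nu+1}$ therefore has measure zero.

Choose one point from each interval, independently and uniformly. Almost surely, for all relevant $k$, no tuple of $\nu_k+1$ distinct chosen points lies in $X_k$. The sets $X_k$ are closed, so this remains true when the points vary in small intervals around them. An interval on which $\operatorname{sign}u_k$ is nonconstant contains a point of $Z(\mathbf w)$. Hence at most $\nu_k$ of the small intervals have this property. ∎

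**The dataset.** Fix integers $M\ge2$, $m\ge1$ and $Q\ge1$. Apply Lemma C.1 to $M$ disjoint intervals in $(0,1)$ to obtain $\mathcal C_0$. Given $\mathcal C_j$ with $j<m-1$, choose $M$ disjoint intervals in the right half of each of its members. Apply the lemma to all of these together to obtain $\mathcal C_{j+1}$. Thus $|\mathcal C_j|=M^{j+1}$.

Put one sample of level $m$ in the right half of each interval of $\mathcal C_{m-1}$. For $j=m-1,\dots,0$, add distinct samples of level $j$ to the left half of each interval of $\mathcal C_j$. Add enough that the whole interval holds $M^{2(m-j)-1}$ samples if $j\ge1$, and $QM^{2m-1}$ samples if $j=0$. With labels $(-1)^\lambda$, the dataset is layered, and

$$|\mathbb D|=QM^{2m},\qquad p_j=\frac1{QM^j}\quad(1\le j\le m).$$

**A network with summable losses.** Keep $x$ in the first coordinate, and let the first block write the constant $v_0$ into the second.

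For $j\ge1$, the sorted samples form at most $(M+\dots+M^j)+M^j\le3M^j$ runs on which $\min\{\lambda,j\}$ is constant. A steep ramp, built from two neurons, adds any constant to all samples to the right of a chosen point. So $3M^j$ blocks can add any function of $\min\{\lambda,j\}$ to a coordinate.

Store the predictors $v_j$ alternately in the second and third coordinates. With $v_{-1}=0$, build $v_j$ by adding $v_j-v_{j-2}$, which is such a function. Meanwhile the heads read $v_{j-1}$. By (4), the total loss is at most

$$1+3\sum_{j<m}M^{j+1}H_j+o(1)\le1+3\,\frac{m\log_2(eM)+\log_2Q}{Q}+o(1).$$

Here $o(1)$ can be made arbitrarily small by increasing $\Omega$ and rescaling the final heads. For $Q=\lceil C_3\,m\ln M\rceil$ with $C_3$ large, the total is at most $2\le V$. Hence the dataset belongs to $\mathcal B(QM^{2m})$.

**Forced reversals.** Let $r<m$, and put $\eta=(m-r)/(4m)$ and $\zeta=\eta/(3d^2)$. Assume that $M\ge4/\zeta$. For a network of depth $N\ge M^m$, use the disjoint windows

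$$I_j=\{k:\ \zeta M^{j+1}/2<k+1\le\zeta M^{j+1}\},\qquad0\le j<m .$$

With $\tau=0$, Lemma C.1 gives $\eta_j\le\nu_{k_j}/M^{j+1}\le\eta$. Also, $|I_j|\ge\zeta M^{j+1}/4$ and $\pi_j\ge1/(2QM^j)$. So (3) holds with $\Delta=\zeta M/(8Q)$.

If all samples have $R\le r$, then Lemma A.2 gives $(m-r)/2\le f\le m\eta+S/\Delta$. Therefore

$$S\ge\frac{(m-r)\Delta}4\ge c\Big(\frac{m-r}m\Big)^2\frac M{\ln M}.\tag{12}$$

For fixed $r$, take $m=r+1$ and the largest $M$ with $QM^{2m}\le D$. Then $M\le D$, and $M$ is at least an $r$-dependent constant times $(D/\ln D)^{1/(2m)}$. Since $1+1/(2m)\le3/2$, inequality (12) gives the stated lower bound.

For fixed $\bar S$, take $m=2r$ instead. Fix $M\ge96d^2$ so large that the right side of (12) exceeds $\bar S$. The condition $QM^{4r}\le D$ then permits $r=\Omega(\ln D)$, and it implies $M^m\le\sqrt D$. Every network with $N\ge\sqrt D$ and $S\le\bar S$ thus has a sample with $R>r$. ∎

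## D Scope and Limitations

The lower bounds concern constructed training sets and fully connected ReLU ResNets of fixed width, with an exit after every block. They make no claim about how often reversals occur on natural data. They cover linear combinations of earlier logits, but not arbitrary nonlinear post-processing.

The upper bounds use heads that repeat an earlier exit, or ordinary heads with two extra units of width. The exact constant in Theorem 3.1 refers to the first of these models.

The samples in Theorem 3.3 are distinct but may be extremely close together. Theorem 3.4 forces changes of sign, but, unlike Corollary 3.2, it does not force them to be confident.
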